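\documentclass[12pt]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\DeclareMathOperator*{\opt}{opt}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tN}{\tilde N}
\newcommand{\tZ}{\tilde Z}
\newcommand{\tU}{\tilde\Upsilon}

\title[Investment, consumption and insurance under inflation]
{Optimal investment, consumption and life insurance under inflation with compact portfolio constraints. An elementary BSDE proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

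\begin{document}

\begin{abstract}
Guambe and Kufakunesu described the optimal investment, consumption and life insurance strategy in a jump-diffusion market with inflation through a backward stochastic differential equation (BSDE). We show that their formulas need corrections, and we give a short proof of the corrected theorems. The coefficients are random and bounded, and the portfolio takes values in a compact set. For power utility, we assume that the fraction of wealth left after a jump is bounded away from zero. For exponential utility, consumption, premium and wealth are unrestricted, and we assume that a certain annuity factor is adapted; we show that the value function is not exponential-affine otherwise. One argument covers both utilities. It uses no quadratic BSDE theory, comparison theorem, BMO martingales or change of measure.
\end{abstract}

\maketitle

\section{Introduction}

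A wage earner with dependents must divide wealth among investment, consumption and protection against an early death. The continuous-time study of this choice goes back to Richard \cite{Richard}; see also Pliska and Ye \cite{PY} and, for random coefficients, Shen and Wei \cite{SW}. Guambe and Kufakunesu \cite{GK} treat a market with jumps and inflation-linked assets. Their main results, Theorem 3.1 for exponential utility and Theorem 3.3 for power utility, express the value function and an optimal strategy through a quadratic-exponential BSDE with jumps. (We use the numbering of the arXiv version.) The proofs appeal to the existence theory of Morlais \cite{M09,M10} and Briand and Hu \cite{BH}, and to Kazamaki's criterion for BMO martingales.

In this paper we give an elementary proof. The two theorems cannot be proved literally as printed, since a deterministic example contradicts both (Section \ref{sec:printed}). What we prove are their corrected forms, Theorems \ref{thm:exp} and \ref{thm:pow}. As in \cite{GK}, the coefficients of the market and of the generators are bounded, and the portfolio lies in a compact set, which need not be convex. For power utility, the fraction of wealth left after a jump must be bounded away from zero; only the generator needs correcting. For exponential utility, consumption, premium and wealth must be left unrestricted, and wealth must be divided by an annuity factor, which we assume to be adapted. Proposition \ref{prop:sharp} shows that this last assumption is necessary for a formula of this type. We allow infinite jump activity and degenerate volatility. We also allow correlated Brownian motions, a case left open in \cite{GK}.

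The simplest earlier argument that we know for a problem of this kind is due to Lim and Quenez \cite[Proposition 3.1]{LQ}, who build on El Karoui, Peng and Quenez \cite{EPQ}. They consider the exponential utility of terminal wealth alone. They observe that, under compact constraints, the exponential of Morlais's solution solves a Lipschitz BSDE, and they conclude with Royer's comparison theorem \cite{Royer}. We take this change of variable from them. Consumption and insurance, however, add a term that is not Lipschitz, and they bring unbounded controls. Cheridito and Hu \cite{CH} and Hu, Shi and Xu \cite{HSX} handle consumption, without jumps in prices, by quadratic BSDE theory, and for negative utilities they include a class (D) condition in the definition of admissibility. They allow noncompact constraints, which we do not. The scaling of wealth in the exponential case is taken from \cite{CH}, and the verification scheme is that of Hu, Imkeller and M\"uller \cite{HIM}.

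Our simplification rests on two observations, each valid for both utilities. First, the additional term is monotone. After truncating it, we bound the solution from both sides by stopping it when it crosses the level $1$, so no comparison theorem is needed. Truncation (see, e.g., \cite{Bech,HSX}) and stopping at a level are familiar devices. Second, a pathwise Gronwall inequality gives the class (D) property for every strategy with finite expected utility; a bound of a similar form is obtained for the optimal strategy in \cite{CH}. Beyond standard stochastic calculus, we quote only martingale representation and measurable selection.

Section 2 describes the model. Section 3 gives the common argument, applies it to the two utilities, and compares the results with the statements in \cite{GK}. Section 4 concludes.

\section{Model formulation}

Fix $T<\infty$. Let $W$ be a $d$-dimensional Brownian motion and $N$ an independent Poisson random measure with intensity $dt\otimes\nu$, where $\nu$ is a $\sigma$-finite measure on $\R\setminus\{0\}$. Let $\tN$ be the compensated measure and $(\F_t)$ the usual augmentation of the filtration generated by $W$ and $N$. We suppress the jump mark, so that $\Upsilon\,d\tN$ includes integration over the marks. The inner product and norm of $L^2(\nu)$ are $\langle\cdot,\cdot\rangle_\nu$ and $\|\cdot\|_\nu$. We write $\mathbb H^2$ and $\mathbb H^2_\nu$ for the spaces of predictable $Z$ and $\Upsilon$ with $\E\int_0^T|Z|^2dt<\infty$ and $\E\int_0^T\|\Upsilon\|_\nu^2dt<\infty$. The two results that we quote are the following.
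\begin{itemize}
\item Every square-integrable martingale $M$ satisfies $dM=Z\cdot dW+\Upsilon\,d\tN$ for a unique pair $(Z,\Upsilon)\in\mathbb H^2\times\mathbb H^2_\nu$ \cite[Lemma 2.3]{TL}.
\item A real function on the product of a measurable space and a compact metric space, measurable in the first variable and continuous in the second, has a measurable maximum and a measurable maximizer over the second variable \cite[Theorem 18.19]{AB}.
\end{itemize}

The wage earner has a money account with rate $r$ and holds amounts $\theta\in\R^3$ in three assets. These have excess returns $\mu$, a $3\times d$ volatility matrix $\sigma$ and relative jumps $\gamma$. The consumption rate is $c$ and the premium rate is $p$. With premium-insurance ratio $\eta$, the legacy at death is $\ell=X_-+p/\eta$, where the wealth $X$ starts from $X(t)=x$ and follows
\begin{equation}\label{wealth}
dX=(rX+\theta\cdot\mu-c-p)\,ds+\sigma^\top\theta\cdot dW+\theta\cdot\gamma\,d\tN .
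\end{equation}
In \cite{GK} the assets are a real zero coupon bond, an inflation-linked account and a share. In the notation of that paper, $r=r_r$, $W=(W_r,W_I,W_S)$ and
\begin{equation}\label{inflation}
\mu=\begin{pmatrix}\tilde A-r\\ \mu_I\\ \mu_S-r\end{pmatrix},\qquad
\sigma=\begin{pmatrix}b_r&\sigma_I&0\\0&\sigma_I&0\\0&0&\sigma_S\end{pmatrix},\qquad
\gamma=\begin{pmatrix}\tilde C\\ \gamma_I\\ \gamma_S\end{pmatrix}.
\end{equation}
Correlations, or a further Brownian motion driving nominal rates, change only $d$ and $\sigma$.

Given a force of mortality $\lambda$, a discount rate $\varrho$ and a utility $U$, the objective is
\[
J(t,x)=\E\Bigl[\int_t^Te^{-\int_t^s(\varrho+\lambda)}\bigl(U(c(s))+\lambda(s)U(\ell(s))\bigr)ds
+e^{-\int_t^T(\varrho+\lambda)}U(X(T))\Bigm|\F_t\Bigr].
\]
Both of our utilities have constant sign, so $J$ is well defined. The value function is $V(t,x)=\esssup J(t,x)$, taken over the admissible strategies specified below for each utility.

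We assume throughout that $r,\varrho,\lambda,\eta,\mu,\sigma,\gamma$ are predictable and bounded, that $\|\gamma\|_\nu$ is bounded, and that $\lambda,\eta>0$. We fix a nonempty compact set $\Q\subset\R^3$ for the portfolio. This makes explicit the boundedness and compactness on which the proofs in \cite{GK} rely.

\section{The BSDE approach to the optimal strategy}

We consider equations of the form
\begin{equation}\label{bsde}
dY=-H(t,Y_-,Z,\Upsilon)\,dt+Z\cdot dW+\Upsilon\,d\tN,\qquad Y(T)=0 .
\end{equation}
A \emph{bounded solution} is a solution with $Y$ adapted and c\`adl\`ag, $(Z,\Upsilon)\in\mathbb H^2\times\mathbb H^2_\nu$, and $Y$ and $\Upsilon$ bounded.

Both utilities reduce to one problem in which wealth does not appear. Let $\opt$ mean $\max$ throughout or $\min$ throughout. We are given predictable coefficients $\alpha(s,\theta)\in\R$, $\beta(s,\theta)\in\R^d$ and $\Gamma(s,\theta)>-1$ for $\theta\in\Q$, the last depending also on the mark. We are also given jointly measurable, predictable coefficients $f(s,v)\in[0,\infty]$ and $k(s,v)\in\R$ for $v$ in a set $\mathcal V(s)\subset\R^2$. A \emph{control} on $[t,T]$ is a predictable pair $(\theta,v)$ with values in $\Q\times\mathcal V(s)$ and $\int_t^T|k(s,v)|\,ds<\infty$ a.s. It determines
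\begin{equation}\label{reduced}
dD=D_-\bigl[(\alpha+k)\,ds+\beta\cdot dW+\Gamma\,d\tN\bigr],\quad D(t)=1,\qquad
\Xi=\int_t^TDf\,ds+D(T),
\end{equation}
and we wish to optimize $\E[\Xi\mid\F_t]$. The hypotheses are as follows.
\begin{enumerate}
\item[(H1)] The map $\theta\mapsto(\alpha,\beta,\Gamma)\in\R\times\R^d\times L^2(\nu)$ is continuous, and $|\alpha|+|\beta|+\|\Gamma\|_\nu\le K$ for a constant $K$.
\item[(H2)] The optimum
\[
g(s,y)=\opt_{v\in\mathcal V(s)}\{e^{-y}f(s,v)+k(s,v)\}
\]
is attained at a jointly measurable, predictable $\hat v(s,y)$. Both $f(s,\hat v(s,y))$ and $k(s,\hat v(s,y))$ are bounded on $\Omega\times[0,T]\times[-L,L]$ for every $L$.
\end{enumerate}
By (H2), $g$ is bounded and Lipschitz in $y$ on each $[-L,L]$, uniformly in $(\omega,s)$. It is nonincreasing in $y$ because $f\ge0$. We enlarge $K$ so that $|g(s,0)|\le K$, and put
\begin{align}
G(s,\theta,q,z,u)&=\alpha(s,\theta)\,q+\beta(s,\theta)\cdot z+\langle\Gamma(s,\theta),u\rangle_\nu,\notag\\
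H(s,y,z,\upsilon)&=g(s,y)+\tfrac12|z|^2+\int(e^\upsilon-1-\upsilon)\,d\nu+\opt_{\theta\in\Q}G(s,\theta,1,z,e^\upsilon-1).\label{H}
\end{align}

Two routine facts will be used twice. Let $\theta$ be predictable with values in $\Q$, and let $D$ solve the equation in \eqref{reduced} with a pathwise integrable rate $\rho$ in place of $\alpha+k$. First,
\[
D(s)=e^{\int_t^s\rho}\,\cE(s),\qquad\text{where}\quad d\cE=\cE_-(\beta\cdot dW+\Gamma\,d\tN),\quad\cE(t)=1 .
\]
Here $\cE>0$ since $\Gamma>-1$, and $\cE$ is a square-integrable martingale since (H1) and Gronwall's lemma give $\E[\cE(s)^2]\le e^{K^2T}$. Second, if $dP=-F\,ds+\tZ\cdot dW+\tU\,d\tN$ with $(\tZ,\tU)\in\mathbb H^2\times\mathbb H^2_\nu$, the product rule gives
\begin{equation}\label{product}
d(DP)=D\bigl(\rho P+\beta\cdot\tZ+\langle\Gamma,\tU\rangle_\nu-F\bigr)ds+d(\text{local martingale}).
\end{equation}

\begin{lemma}\label{lem:exist}
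Under {\rm(H1)} and {\rm(H2)}, the BSDE \eqref{bsde} with generator \eqref{H} has a unique bounded solution, and $|Y|\le2KT$.
\end{lemma}

\begin{proof}
\emph{Step 1: a Lipschitz equation.} Fix $L\ge2KT$, let $q_L$ be the projection of $q\in\R$ onto $[e^{-L},e^L]$, and set
\[
F(s,q,z,u)=q\,g(s,\ln q_L)+\opt_{\theta\in\Q}G(s,\theta,q,z,u).
\]
This function vanishes at the origin and is Lipschitz in $(q,z,u)$, say with constant $C$. Hence
\begin{equation}\label{lip}
dP=-F(s,P_-,\tZ,\tU)\,ds+\tZ\cdot dW+\tU\,d\tN,\qquad P(T)=1,
\end{equation}
has a unique square-integrable solution. We recall the usual contraction argument \cite{TL}. Given $(q,z,u)\in\mathbb H^2\times\mathbb H^2\times\mathbb H^2_\nu$, let $P(t)=\E[1+\int_t^TF(s,q,z,u)\,ds\mid\F_t]$, and let $(\tZ,\tU)$ represent its martingale part. Then $\sup|P|\in L^2$ by Doob's inequality. Denoting by a bar the differences arising from two inputs, It\^o's formula for $e^{bs}\bar P^2$ gives, for $b>1$,
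\begin{align*}
\E\int_0^Te^{bs}\bigl(b\bar P^2+|\bar{\tZ}|^2+\|\bar{\tU}\|_\nu^2\bigr)ds
&\le2\,\E\int_0^Te^{bs}\bar P\bar F\,ds\\
&\le\E\int_0^Te^{bs}\Bigl((b-1)\bar P^2+\frac{\bar F^2}{b-1}\Bigr)ds .
\end{align*}
So $(q,z,u)\mapsto(P_-,\tZ,\tU)$ is a contraction in the norm with weight $e^{bs}$ when $b>1+C^2$.

\emph{Step 2: the truncation is inactive.} Choose a predictable optimizer $\hat\theta$ of $G(s,\cdot,P_-,\tZ,\tU)$. Fix $t$, and define $D$ from $\hat\theta$ and the bounded rate $\rho=\alpha(s,\hat\theta)+g(s,\ln(P_-)_L)$. The drift in \eqref{product} vanishes, and $\sup|DP|$ is integrable by the Cauchy--Schwarz inequality. Therefore
\[
P(t)=\E\bigl[e^{\int_t^\tau\rho}\,\cE(\tau)P(\tau)\bigm|\F_t\bigr]\qquad\text{for every stopping time }\tau\in[t,T].
\]
Take $\tau=\inf\{s\ge t:P(s)\le1\}$. Since $P(T)=1$ and $P$ is right-continuous, $\tau\le T$ and $P(\tau)\le1$. Before $\tau$ we have $P>1$, so $\rho\le K+g(s,0)\le2K$ by monotonicity. Thus $P(t)\le e^{2KT}$. With $\tau=\inf\{s\ge t:P(s)\ge1\}$ we have instead $P(\tau)\ge1$ and $\rho\ge-2K$ before $\tau$. Thus $P(t)\ge e^{-2KT}$.

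\emph{Step 3: taking logarithms.} At an atom of $N$ we have $P=P_-+\tU$. So $N$ does not charge the predictable set where $P_-+\tU\notin[e^{-2KT},e^{2KT}]$. This set is then null for $\mathbb P\otimes ds\otimes\nu$, and we put $\tU=0$ on it. The relations
\begin{equation}\label{change}
P=e^Y,\qquad\tZ=P_-Z,\qquad\tU=P_-(e^\Upsilon-1)
\end{equation}
now define bounded $Y$ and $\Upsilon$, with $(Z,\Upsilon)\in\mathbb H^2\times\mathbb H^2_\nu$. By It\^o's formula and the linearity of $G$ in $(q,z,u)$, they make \eqref{lip} equivalent to \eqref{bsde} as long as $|Y|\le L$. This proves existence. Any two bounded solutions give solutions of \eqref{lip} for the same large $L$, so they coincide.
\end{proof}

\begin{lemma}\label{lem:verify}
Under {\rm(H1)} and {\rm(H2)}, the optimal value of $\E[\Xi\mid\F_t]$ over all controls is $e^{Y(t)}$. It is attained by $v=\hat v(s,Y_-)$ together with any predictable optimizer $\theta$ in \eqref{H}, evaluated at $(Z,\Upsilon)$.
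\end{lemma}

\begin{proof}
Use the notation \eqref{change}. For a given control, let $R(s)=\int_t^sDf+D(s)P(s)$, so that $R\ge0$, $R(t)=P(t)$ and $R(T)=\Xi$. When $\int_t^TDf<\infty$, formula \eqref{product} shows that $R$ is a local martingale plus a drift with rate
\[
DP\bigl[e^{-Y}f+k-g(s,Y)\bigr]+D\bigl[G(s,\theta,P,\tZ,\tU)-\opt_{\Q}G(s,\cdot,P,\tZ,\tU)\bigr].
\]
Both brackets are nonpositive if $\opt=\max$, and nonnegative if $\opt=\min$. For the control in the statement, both vanish and $f$ and $k$ are bounded. Then $R$ is dominated by a multiple of $\sup\cE$, so it is a martingale and $\E[\Xi\mid\F_t]=P(t)$.

Now take any control. If $\opt=\max$, then $f\le g(s,0)-k$ is pathwise integrable. So $R$ is a nonnegative local supermartingale, and $\E[\Xi\mid\F_t]\le P(t)$ by Fatou's lemma.

If $\opt=\min$, we must show that $\E[\Xi\mid\F_t]\ge P(t)$. Working on the events $\{\E[\Xi\mid\F_t]\le n\}$, we may assume that $\Xi$ is integrable. Write $D=\Phi\cE$ with $\Phi(s)=\exp\int_t^s(\alpha+k)$. Since $f+k\ge g(s,0)\ge-K$, we have $\Phi'\ge-2K\Phi-\Phi f$. Hence, on every path,
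\[
\Phi(s)\le e^{2KT}\Bigl(\Phi(T)+\int_s^T\Phi f\Bigr).
\]
Multiply by $\cE(T)$ and condition on $\F_s$. Since $\cE$ is a positive martingale, this gives
\[
D(s)\le e^{2KT}\,\E\Bigl[D(T)+\int_s^TDf\Bigm|\F_s\Bigr]\le e^{2KT}\,\E[\Xi\mid\F_s].
\]
Thus $0\le R(s)\le\Xi+e^{4KT}\E[\Xi\mid\F_s]$. The local submartingale $R$ is therefore of class (D), and so it is a submartingale.
\end{proof}

It remains to identify the coefficients for each utility.

\subsection{The exponential utility}

Let $U(x)=-e^{-\delta x}$ with $\delta>0$, and let $x\in\R$. A strategy $(\theta,c,p)$ is admissible if it is predictable, $\theta\in\Q$ and $\int_t^T(|c|+|p|)\,ds<\infty$ a.s. Define the annuity factor
\[
B(t)=\int_t^T(1+\eta(s))\,e^{-\int_t^s(r+\eta)}\,ds+e^{-\int_t^T(r+\eta)},\qquad a=1/B .
\]
It lies between two positive constants, and it solves $B'=(r+\eta)B-(1+\eta)$ with $B(T)=1$. It is adapted when $r$ and $\eta$ are deterministic. It is also adapted when $r\equiv1$, since then $B\equiv1$ for any $\eta$.

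\begin{theorem}\label{thm:exp}
Suppose that $\eta\ln(\lambda/\eta)$ is bounded and that $B$ is adapted. Then \eqref{bsde} with the generator
\begin{align*}
h(t,y,z,\upsilon)={}&\frac1\delta\Bigl[a(1+\eta)(1-\ln a)+a\eta\ln\frac\lambda\eta-\varrho-\lambda\Bigr]-a(1+\eta)y\\
&+\min_{\theta\in\Q}\Bigl\{\frac\delta2|a\sigma^\top\theta-z|^2-a\theta\cdot\mu
+\frac1\delta\int\bigl[e^{\delta(\upsilon-a\theta\cdot\gamma)}-1-\delta(\upsilon-a\theta\cdot\gamma)\bigr]d\nu\Bigr\}
\end{align*}
has a unique bounded solution $(Y,Z,\Upsilon)$, and
\[
V(t,x)=-\exp\bigl(-\delta(a(t)x-Y(t))\bigr).
\]
An optimal strategy consists of a predictable minimizer $\theta^*$ in $h$, evaluated at $(Z,\Upsilon)$, and
\[
c^*=aX_--Y_--\frac1\delta\ln a,\qquad
p^*=\eta\Bigl[(a-1)X_--Y_-+\frac1\delta\ln\frac{\lambda}{a\eta}\Bigr].
\]
\end{theorem}

Without jumps, the portfolio is explicit wherever the constraint does not bind. In the market \eqref{inflation} with $b_r\sigma_I\sigma_S\ne0$, put
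\[
\varphi=\sigma^{-1}\mu=\Bigl(\frac{\tilde A-r-\mu_I}{b_r},\frac{\mu_I}{\sigma_I},\frac{\mu_S-r}{\sigma_S}\Bigr),\qquad
\Pi(w)=(\sigma^\top)^{-1}w=\Bigl(\frac{w_1}{b_r},\frac{w_2}{\sigma_I}-\frac{w_1}{b_r},\frac{w_3}{\sigma_S}\Bigr).
\]
Completing the square in $h$ gives the following.

\begin{corollary}
In this market, under the hypotheses of Theorem \ref{thm:exp} and with $\nu=0$, we have $\theta^*=B\,\Pi(Z+\varphi/\delta)$ whenever this vector lies in $\Q$.
\end{corollary}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
Put $v=(c-aX_-,\ \ell-aX_-)\in\mathcal V=\R^2$. Since $p=\eta(\ell-X_-)$ and $a'=(1+\eta)a^2-(r+\eta)a$, equation \eqref{wealth} becomes
\begin{equation}\label{aX}
d(aX)=a\bigl[(\theta\cdot\mu-v_1-\eta v_2)\,ds+\sigma^\top\theta\cdot dW+\theta\cdot\gamma\,d\tN\bigr].
\end{equation}
Let $D(s)=\exp\bigl(-\int_t^s(\varrho+\lambda)-\delta(a(s)X(s)-a(t)x)\bigr)$. By It\^o's formula, \eqref{reduced} holds and $J(t,x)=-e^{-\delta a(t)x}\,\E[\Xi\mid\F_t]$, with
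\begin{gather*}
\beta=-\delta a\sigma^\top\theta,\qquad\Gamma=e^{-\delta a\theta\cdot\gamma}-1,\qquad
f=e^{-\delta v_1}+\lambda e^{-\delta v_2},\qquad k=\delta a(v_1+\eta v_2),\\
\alpha=-\varrho-\lambda-\delta a\theta\cdot\mu+\tfrac12|\beta|^2+\int(\Gamma+\delta a\theta\cdot\gamma)\,d\nu .
\end{gather*}
Every admissible strategy gives a control, and $\opt=\min$. Hypothesis (H1) follows from the bounds $|\Gamma|\le C|\gamma|$ and $|\Gamma+\delta a\theta\cdot\gamma|\le C|\gamma|^2$ and dominated convergence. The convex function $e^{-y}f+k$ is minimal at
\[
\delta\hat v_1=-y-\ln a,\qquad\delta\hat v_2=-y-\ln a+\ln(\lambda/\eta).
\]
There $f=a(1+\eta)e^y$ and $k=a\eta\ln(\lambda/\eta)-a(1+\eta)(y+\ln a)$. So (H2) holds, and
\[
g(s,y)=a(1+\eta)(1-y-\ln a)+a\eta\ln(\lambda/\eta).
\]
Substitution in \eqref{H} gives $H(s,\delta y,\delta z,\delta\upsilon)=\delta h(s,y,z,\upsilon)$. Lemmas \ref{lem:exist} and \ref{lem:verify}, applied to $(\delta Y,\delta Z,\delta\Upsilon)$, now give the solution and the optimal control $(\theta^*,\hat v(s,\delta Y_-))$. For this control $\hat v_1$ and $\eta\hat v_2$ are bounded, and \eqref{aX} defines the wealth. Hence it comes from an admissible strategy, namely $(\theta^*,c^*,p^*)$.
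\end{proof}

The next result is not part of the proof. It shows that neither the factor $a$ nor the assumption on $B$ can be removed.

\begin{proposition}\label{prop:sharp}
Suppose that $\eta\ln(\lambda/\eta)$ is bounded, and fix $t$. If there are real $\F_t$-measurable $a_0$ and $Y_0$ with $V(t,x)=-\exp(-\delta(a_0x-Y_0))$ for all $x\in\R$, then $a_0=1/B(t)$ a.s. Consequently, $V$ has this form at all times if and only if $B$ is adapted. It has this form with $a_0=1$ at all times if and only if $r=1$ almost everywhere.
\end{proposition}

\begin{proof}
Let $\Lambda(s)=e^{-\int_t^s(r+\eta)}$. Below, constants do not depend on $x$ or on the strategy. By \eqref{wealth},
\[
\int_t^T\Lambda\,(c+\eta\ell)\,ds+\Lambda(T)X(T)=x+I,
\]
where $I$ is the discounted gain from trading. Since $\Q$ is compact, It\^o's isometry gives $\E[\,|I|\mid\F_t]\le C$. The weights on the left have total mass $B(t)$.

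Let $-S$ be the random variable inside the expectation defining $J$. Its discount factor is at least a constant multiple of $\Lambda$, and $\lambda e^{-\delta\ell}=\eta e^{-\delta\ell+\ln(\lambda/\eta)}$. Jensen's inequality for the above weights therefore gives $S\ge\exp(-\delta x/B(t)-C-C|I|)$. Since $e^u\ge u^+$,
\[
e^{\delta a_0x}S\ge\delta\bigl(x(a_0-1/B(t))\bigr)^+-C-C|I| .
\]
Conditioning on $\F_t$ and optimizing over strategies yields
\[
e^{\delta Y_0}\ge\delta\,\E\bigl[\bigl(x(a_0-1/B(t))\bigr)^+\bigm|\F_t\bigr]-C'.
\]
Letting $x\to\pm\infty$ through the integers proves that $a_0=1/B(t)$. The other assertions follow from Theorem \ref{thm:exp} and the differential equation for $B$.
\end{proof}

\subsection{The power utility}

Let $U(x)=x^\kappa/\kappa$ with $\kappa\in(-\infty,1)\setminus\{0\}$, and let $x>0$. We write $(\theta,c,p)=(\pi,\xi,\zeta)X_-$. A strategy $(\pi,\xi,\zeta)$ is admissible if it is predictable, $\pi\in\Q$, $\xi\ge0$, $\zeta\ge-\eta$ and $\int_t^T(\xi+|\zeta|)\,ds<\infty$ a.s. The two inequalities say that consumption and legacy are nonnegative. Put
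\[
m=1+\eta\,(\lambda/\eta)^{1/(1-\kappa)} .
\]
The condition on the jumps in the next theorem keeps wealth positive. It is implicit in \cite{GK}, where $\ln(1+\pi\cdot\gamma)$ is treated as bounded.

\begin{theorem}\label{thm:pow}
Suppose that $m$ is bounded, and that $1+\pi\cdot\gamma\ge\varepsilon$ for all $\pi\in\Q$ and some constant $\varepsilon>0$. Then \eqref{bsde} with the generator
\begin{align*}
h_1(t,y,z,\upsilon)={}&(1-\kappa)\,m\,e^{-y/(1-\kappa)}+\kappa(r+\eta)-\varrho-\lambda+\tfrac12|z|^2\\
&+\kappa\max_{\pi\in\Q}\Bigl\{\pi\cdot(\mu+\sigma z)-\frac{1-\kappa}2|\sigma^\top\pi|^2\\
&\hspace{6em}+\frac1\kappa\int\bigl[(1+\pi\cdot\gamma)^\kappa e^\upsilon-1-\kappa\pi\cdot\gamma-\upsilon\bigr]d\nu\Bigr\}
\end{align*}
has a unique bounded solution $(Y,Z,\Upsilon)$, and
\[
V(t,x)=\frac{x^\kappa}{\kappa}\,e^{Y(t)} .
\]
An optimal strategy consists of a predictable maximizer $\pi^*$ in $h_1$, evaluated at $(Z,\Upsilon)$, and the bounded processes
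\[
\xi^*=e^{-Y_-/(1-\kappa)},\qquad
\zeta^*=\eta\bigl[(\lambda/\eta)^{1/(1-\kappa)}e^{-Y_-/(1-\kappa)}-1\bigr].
\]
\end{theorem}

Completing the square again gives the diffusion case.

\begin{corollary}
In the market \eqref{inflation} with $b_r\sigma_I\sigma_S\ne0$, under the hypotheses of Theorem \ref{thm:pow} and with $\nu=0$, we have $\pi^*=\Pi(Z+\varphi)/(1-\kappa)$ whenever this vector lies in $\Q$.
\end{corollary}

\begin{proof}[Proof of Theorem \ref{thm:pow}]
Put $v=(\xi,\zeta)\in\mathcal V(s)=[0,\infty)\times[-\eta(s),\infty)$ and $D(s)=e^{-\int_t^s(\varrho+\lambda)}(X(s)/x)^\kappa$. By It\^o's formula, \eqref{reduced} holds and $J(t,x)=(x^\kappa/\kappa)\,\E[\Xi\mid\F_t]$, with
\begin{gather*}
\beta=\kappa\sigma^\top\pi,\qquad\Gamma=(1+\pi\cdot\gamma)^\kappa-1,\qquad
f=\xi^\kappa+\lambda(1+\zeta/\eta)^\kappa,\qquad k=-\kappa(\xi+\zeta),\\
\alpha=\kappa(r+\pi\cdot\mu)-\varrho-\lambda-\tfrac12\kappa(1-\kappa)|\sigma^\top\pi|^2+\int(\Gamma-\kappa\pi\cdot\gamma)\,d\nu .
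\end{gather*}
The controls are exactly the admissible strategies. We take $\opt=\max$ if $\kappa>0$ and $\opt=\min$ if $\kappa<0$. Since $1+\pi\cdot\gamma\ge\varepsilon$, we have $|\Gamma|\le C|\gamma|$ and $|\Gamma-\kappa\pi\cdot\gamma|\le C|\gamma|^2$, and (H1) follows as before. The concave function $(e^{-y}f+k)/\kappa$ is maximal at
\[
\xi=e^{-y/(1-\kappa)},\qquad1+\zeta/\eta=(\lambda/\eta)^{1/(1-\kappa)}e^{-y/(1-\kappa)} .
\]
There $e^{-y}f=me^{-y/(1-\kappa)}$ and $k=\kappa\eta-\kappa me^{-y/(1-\kappa)}$. So (H2) holds, and
\[
g(s,y)=(1-\kappa)me^{-y/(1-\kappa)}+\kappa\eta .
\]
Substitution in \eqref{H} gives $H=h_1$, and Lemmas \ref{lem:exist} and \ref{lem:verify} finish the proof.
\end{proof}

\begin{remark}\label{rem:constraints}
The model in \cite{GK} also requires $X\ge0$ and confines consumption and premium to compact sets $\mathcal C$ and $\mathcal D$, although the formulas given there are the unconstrained optimizers. Both of our theorems remain true under any further constraints that the displayed strategy satisfies.

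For power utility, this covers all sufficiently large $\mathcal C$ and $\mathcal D$. Binding constraints are covered as well, provided that $\xi\ge0$, $\zeta\ge-\eta$ and $f$ is bounded on $\mathcal C\times\mathcal D$. Indeed, with $\mathcal V=\mathcal C\times\mathcal D$, hypothesis (H2) holds by measurable selection. The same proof then applies, with the constrained optimum $g$ in place of $(1-\kappa)me^{-y/(1-\kappa)}+\kappa\eta$ and with $\hat v(s,Y_-)$ in place of $(\xi^*,\zeta^*)$.

For exponential utility, a compact $\mathcal C$ is incompatible with a formula $V(t,x)=-e^{-\delta(x-Y(t))}$ valid for all large $x$. It keeps $V(t,x)$ below a negative constant as $x\to\infty$, for every $t<T$.
\end{remark}

\subsection{Comparison with the earlier statements}\label{sec:printed}

When $r\equiv1$ and $\delta=1$, Theorem \ref{thm:exp} is Theorem 3.1 of \cite{GK}, provided that $\varphi_1$ is defined as above. The value function, $\xi^*$ and $\zeta^*$ in Theorem \ref{thm:pow} have the form given in Theorem 3.3 of \cite{GK}, but the generator differs. The following example shows that the differences are real.

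Take $\nu=0$, $\Q=\{0\}$, $\lambda=\eta=1$, $r=\varrho=\frac12$ and $x>0$. The market prices of risk then cancel from both printed generators. Since $r+\eta=\varrho+\lambda$, the objective has the same weights as the budget identity in the proof of Proposition \ref{prop:sharp}, and $I=0$. By Jensen's inequality,
\[
V(t,x)=B(t)\,U\bigl(x/B(t)\bigr),\qquad B(t)=\tfrac43-\tfrac13e^{-3(T-t)/2},
\]
and the only optimal plan is the constant one, $c=\ell=X(T)=x/B(t)$. This plan has positive wealth and bounded controls, so it is also admissible in \cite{GK} for large $\mathcal C$ and $\mathcal D$.

For $\delta=1$ we get $V(t,x)=-B(t)e^{-x/B(t)}$, which for $t<T$ is not $-e^{-(x-Y(t))}$ with $Y(t)$ independent of $x$. Letting $Y$ depend on wealth, as the generator (3.6) of \cite{GK} does, is no remedy. That generator equals $\frac12X+\frac12-2y+\frac12|z|^2$, and the strategy proposed there is $c^*=X-Y$, $p^*=-Y$. It follows that
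\[
dc^*=\tfrac12(1+|Z|^2)\,ds-Z\cdot dW .
\]
So $c^*$ is not constant, and hence not optimal.

For $\kappa=\frac12$, the value function forces $Y=\frac12\ln B$ and $Z=0$, so that $-Y'(T)=\frac14$. The generator (3.20) of \cite{GK} is continuous in $y$ and equals $-\frac12$ at $y=0$, $z=0$. Hence $Y$ does not solve the BSDE given there.

\section{Conclusion}

For bounded coefficients and a compact portfolio set, the exponential and power problems are instances of one multiplicative control problem. Its BSDE is solved by a contraction and a stopping argument, and optimality follows from a pathwise Gronwall inequality. This proves corrected forms of both theorems of \cite{GK}. The power case needs the fraction of wealth left after a jump to be bounded away from zero. The exponential case needs unrestricted consumption, premium and wealth, and an adapted annuity factor. The compactness of $\Q$ is essential to the method, and we make no claim about unbounded portfolio sets.

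\end{document}
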